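# Gambling in contests with an empirical initial law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feng and Hobson [*Ann. Appl. Probab.* **26** (2016) 186–215] found the symmetric Nash equilibrium of the two-player Seel–Strack contest with random starting values. For a finitely supported initial law on $(0,\infty)$ the equilibrium is a decreasing histogram, whose bins divide the starting values into leagues. We ask how this histogram is distributed when the initial law is the empirical measure of $n$ independent draws.

For exponential draws, the leagues have exactly the law of the components of a random multigraph process in which a component is removed as soon as it contains a cycle. For uniform draws on $[0,1]$, the number of leagues is asymptotically normal with centring and variance $\frac14\log n$. For draws from a nonincreasing density $f$ which is $C^1$ near $x>0$ with $f'(x)<0$, the equilibrium density at $x$ fluctuates on the scale $n^{-1/3}$. The standardised limit is universal, with density proportional to $\int_{\lambda^2/4}^\infty\mathrm{Ai}^2$. On compact intervals near which $f$ is also $C^2$, with $f'<0$, the expected number of leagues grows like an explicit multiple of $n^{1/3}$.

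## 1. Introduction

In the contest of Seel and Strack (2013), each player privately runs a Brownian motion, absorbed at zero, and decides when to stop. The highest stopped value takes the prize. Feng and Hobson (2016) allowed two players to start from independent values with a common law $\mu$. They showed that there is exactly one symmetric equilibrium, and they constructed it for finitely supported $\mu$ by fitting parabolas to the put price function.

Suppose the two players are picked, with replacement, from a population of $n$ individuals whose list of fortunes is public. Then $\mu$ is an empirical measure and the equilibrium law is a decreasing histogram. No player gambles her way out of the bin in which she starts. The bins therefore divide the population into *leagues*, and a player from a higher league always beats one from a lower league. We ask what these leagues look like when the fortunes are sampled from a density $f$. We take $f$ to be nonincreasing. Such a law, if integrable, is its own equilibrium, so that all the gambling is caused by the finiteness of the population.

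We have four main results. When $f$ is exponential, the equilibrium is equal in law, for every $n$, to a process of random graphs (Theorem 3.1). When $f$ is uniform, we obtain an exact Ewens formula and a central limit theorem for the number of leagues (Theorem 3.2). Where $f$ is smooth with $f'<0$, we find the limit law of the equilibrium density (Theorem 3.3) and the asymptotic mean number of leagues (Theorem 3.4), both in closed form.

To our knowledge the equilibrium has not been studied as a statistic. The nearest theory concerns another decreasing histogram, the Grenander estimator, which is the slope of the least concave majorant of the empirical distribution function. For uniform samples it has about $\log n$ steps [Sparre Andersen (1954)]. For strictly decreasing densities its limit is Chernoff's law [Prakasa Rao (1969), Groeneboom (1989)], and the number of steps is of order $n^{1/3}$ [Groeneboom (2011)]. The equilibrium has the same orders of magnitude, but different constants and a different limit law. It matches both the mass and the mean of the sample on each bin, and every bin depends on all those before it.

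Two other subjects enter. The first league is determined by an integrated random walk staying above a parabola. Vysotsky (2007) found the limit law of a closely related minimum, and our constant $\frac14$ reflects the persistence exponent of Sinai (1992). The graph process is a continuous-time form of the frozen Erdős–Rényi model of Contat and Curien (2023), with parameter zero. Its first event is the first cycle of Flajolet, Knuth and Pittel (1989). The limiting jump rates in Section 7.3 are those of Contat and Curien, and Viau (2024) proved that the corresponding process converges to an invariant law. The connection of this model with the contest appears to be new.

Our exact results come from tiling the space of samples by permutohedra. To pass to general densities we show that a limiting obstacle problem has only one solution, a strategy used for convex estimation by Groeneboom, Jongbloed and Wellner (2001). In our problem uniqueness follows from a monotone energy. We count the leagues by an integration by parts, in the spirit of Meyer and Woodroofe (2000).

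Section 2 fixes notation and Section 3 states the theorems. Sections 4 and 5 treat exponential and uniform samples. After some estimates in Section 6, we prove the limit law in Section 7 and count the leagues in Section 8. Calculations with a stable density are left to the Appendix.

## 2. The model

Let $\xi_1,\dots,\xi_n>0$ and $\mu_n=n^{-1}\sum_j\delta_{\xi_j}$. Two players observe independent Brownian motions with initial law $\mu_n$, absorbed at zero. A strategy is identified with the law of the stopped value. For a law $\chi$ on $[0,\infty)$, write $P_\chi(y)=\int(y-x)^+\chi(dx)$.

We use the following consequence of Theorems 3.1, 3.2 and 6.1 of Feng and Hobson (2016), including the construction in the proof of the last of these.

**Theorem 2.1** (Feng and Hobson). *The symmetric equilibrium $\nu_n$ is the unique probability measure on $[0,\infty)$ which has the mean of $\mu_n$, satisfies $P_{\nu_n}\ge P_{\mu_n}$, and has a nonincreasing density $\rho_n$ that is constant on every interval where $P_{\nu_n}>P_{\mu_n}$.*

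*There are knots $0=y_0<\dots<y_T$, with $y_T>\max_j\xi_j$, and heights $r_1>\dots>r_T>0$, such that $\rho_n=r_i$ on $[y_{i-1},y_i)$ and $\rho_n=0$ on $[y_T,\infty)$. No knot is an atom of $\mu_n$. At each knot the two put functions agree, as do the two distribution functions. Moreover, $r_1$ is the least $r$ such that $ry^2/2\ge P_{\mu_n}(y)$ for all $y\geq0$.*

Let $F_n$ and $G_n$ be the distribution functions of $\mu_n$ and $\nu_n$. Put $\Delta_n=P_{\nu_n}-P_{\mu_n}$, so that $\Delta_n'=G_n-F_n$. The $i$th *league*, its *size* and its *spacing* are
$$B_i=\{j:y_{i-1}<\xi_j<y_i\},\qquad k_i=|B_i|,\qquad s_i=\frac{y_i-y_{i-1}}{k_i}=\frac1{nr_i}.$$
The spacings increase with $i$. We write $T_n=T$ for the number of leagues, and set
$$M_n(s)=\sum_ik_i\mathbf 1_{\{s_i>s\}}.$$

**Remark 2.1.** If a player stops her process $X$ with law $\nu_n$, then $\mathbb E[X_\tau\mid X_0]=X_0$ and $\mathbb E(y_i-X_\tau)^+=\mathbb E(y_i-X_0)^+$. Equality in Jensen's inequality forces $X_\tau$ to lie on the same side of each knot as $X_0$. Thus a contest between different leagues is decided before it starts.

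## 3. Main results and examples

From now on the $\xi_j$ are independent, with density $f$ and distribution function $F$.

Consider a multigraph on $\{1,\dots,n\}$, initially without edges. Edges arrive between each pair of distinct vertices at rate $1$, and loops arrive at each vertex at rate $\frac12$. When an arrival creates a cycle, the component containing it is removed with all its vertices. Loops and double edges count as cycles. We call this the *cycle removal process*.

**Theorem 3.1.** *Let $f(x)=e^{-x}$. For every $n$, the sequence $(B_i,s_i)_{i\le T_n}$ has the same law as the sequence of removed vertex sets and removal times in the cycle removal process.*

**Theorem 3.2.** *Let $f$ be uniform on $[0,1]$.*

(i) *Fix a partition of $\{1,\dots,n\}$ into $T$ blocks of sizes $k_1,\dots,k_T$. The probability that $\nu_n([0,1])=1$ and that these blocks are the leagues, in some order, is $2^{-T}\prod_i(k_i-1)!/n!$. Hence*
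$$\mathbb P\big(\nu_n([0,1])=1\big)=\binom{2n}{n}4^{-n},$$
*and given this event the leagues form an Ewens partition with parameter $\frac12$.*

(ii) *For $r>1$, the heights which exceed $r$ converge in law to a Poisson process on $(r,\infty)$ with intensity $dx/(2x(x-1))$. In particular, $\mathbb P(\rho_n(0)\le r)\to\sqrt{1-1/r}$.*

(iii) *As $n\to\infty$,*
$$\frac{T_n-\frac14\log n}{\sqrt{\frac14\log n}}\Rightarrow N(0,1).$$

Let $\mathrm{Ai}$ denote the Airy function, and put
$$\kappa=\frac{\Gamma(1/3)}{12^{1/3}\,\Gamma(2/3)}=0.864\ldots.$$

**Theorem 3.3.** *Let $f$ be nonincreasing on $(0,\infty)$ and $C^1$ near $x>0$, with $f'(x)<0$. Then*
$$n^{1/3}\,\frac{\rho_n(x)-f(x)}{|f(x)f'(x)|^{1/3}}\Rightarrow\Lambda,$$
*with convergence of all moments, where $\Lambda$ has density*
$$12^{1/3}\,\Gamma(1/3)\int_{\lambda^2/4}^\infty\mathrm{Ai}(u)^2\,du,\qquad\lambda\in\mathbb R.\tag{3.1}$$
*The variance of $\Lambda$ is $\kappa$.*

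**Theorem 3.4.** *Let $f$ be nonincreasing on $(0,\infty)$, and $C^2$ with $f'<0$ on a neighbourhood of $[a,b]$, where $0<a<b<\infty$. Let $T_n[a,b]$ be the number of knots in $[a,b]$. Then*
$$n^{-1/3}\,\mathbb E\,T_n[a,b]\to\kappa\int_a^b\Big(\frac{f'(x)^2}{f(x)}\Big)^{1/3}dx.$$

**Example 3.1.** Two individuals form one league exactly when neither fortune exceeds three times the other. For exponential fortunes this has probability $\frac12$. In the graph, it is the event that the edge arrives before either loop.

**Example 3.2** (The lowest league). Let $\phi_m(s)=\sum_{\mathfrak f}s^{|\mathfrak f|}$, where $\mathfrak f$ runs over the forests on $m$ labelled vertices and $|\mathfrak f|$ counts edges. The probability that the multigraph on $m$ vertices has no cycle by time $s$ is
$$a_m(s)=e^{-m^2s/2}\phi_m(s).\tag{3.2}$$
For exponential fortunes, Theorem 3.1 gives $\mathbb P(n\rho_n(0)<1/s)=a_n(s)$. For instance, $a_3(s)=e^{-9s/2}(1+3s+3s^2)$.

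**Remark 3.1.** For the Grenander estimator, the limiting variance corresponding to Theorem 3.3 is $0.664\ldots$, and the constant corresponding to Theorem 3.4 is $1.328\ldots$; see Groeneboom (2011). The equilibrium has fewer steps and larger fluctuations.

## 4. The law of the leagues

Let $\Pi_k$ be the convex hull of the permutations of $(\frac12,\frac32,\dots,k-\frac12)$. Two classical facts about this permutohedron are given in Postnikov (2009), Section 2. First,
$$\Pi_k=\Big\{z\in\mathbb R^k:\ \sum_jz_j=\tfrac12k^2,\ \ \sum_{j\in S}z_j\ge\tfrac12|S|^2\text{ for all }S\Big\}.$$
Second, its projection onto the first $k-1$ coordinates has volume $k^{k-2}$.

Take an ordered partition $(B_1,\dots,B_T)$ with block sizes $k_i$, and numbers $0<s_1\le\dots\le s_T$. Put $y_i=\sum_{l\le i}k_ls_l$ and $z_j=(\xi_j-y_{i-1})/s_i$ for $j\in B_i$. Consider the condition
$$(z_j)_{j\in B_i}\in\Pi_{k_i}\quad\text{for every }i.\tag{4.1}$$

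**Proposition 4.1.** (i) *The leagues and spacings of $\xi$ satisfy (4.1). Conversely, if (4.1) holds, then $\rho_n=1/(ns_i)$ on $[y_{i-1},y_i)$. If also the $s_i$ are distinct, then the $B_i$ and $s_i$ are the leagues and spacings.*

(ii) *The image of Lebesgue measure on $(0,\infty)^n$ under $\xi\mapsto(B_i,s_i)_{i\le T}$ gives each ordered partition the measure*
$$\mathbf 1_{\{0<s_1<\dots<s_T\}}\prod_{i=1}^T\tfrac12k_i^{k_i}s_i^{k_i-1}\,ds_i.\tag{4.2}$$

*Proof.* Let $\nu$ have density $1/(ns_i)$ on $[y_{i-1},y_i)$. In both directions of (i), the points in $(y_{i-1},y_i)$ are exactly those indexed by $B_i$, because $\Pi_k\subset(0,k)^k$. If the put functions agree at $y_{i-1}$, then for $0\le u\le k_i$,
$$n(P_\nu-P_{\mu_n})(y_{i-1}+s_iu)=s_i\Big[\frac{u^2}2-\max_{S\subseteq B_i}\sum_{j\in S}(u-z_j)\Big].$$
The function $u^2/2-|S|u$ is smallest at $u=|S|$. So the bracket is nonnegative on $[0,k_i]$ and zero at $k_i$ if and only if $(z_j)_{j\in B_i}\in\Pi_{k_i}$. Agreement of the put functions at $y_T$ is equality of the means. Part (i) now follows from induction on $i$ and Theorem 2.1.

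For (ii), the change of variables is block triangular, since $y_{i-1}$ depends only on earlier spacings. Within a block of size $k$, use the first $k-1$ coordinates and the sum. After translation these are $(sz_1,\dots,sz_{k-1},sk^2/2)$, with Jacobian $\frac12k^2s^{k-1}$. Integrating out $z$ contributes $k^{k-2}$. ∎

*Proof of Theorem 3.1.* By (4.1),
$$\sum_j\xi_j=\sum_i\big(k_iy_{i-1}+\tfrac12k_i^2s_i\big)=\frac12\sum_{i,l}k_ik_l(s_i\wedge s_l)=\frac12\int_0^\infty M_n(s)^2\,ds.\tag{4.3}$$
Thus the law of the leagues and spacings is (4.2) multiplied by $\exp(-\frac12\int M_n^2)$.

A history of the graph in which $B_i$ is removed at time $s_i$ is specified by three choices for each $i$:

- a spanning tree of $B_i$, in $k_i^{k_i-2}$ ways;
- arrival times in $(0,s_i)$ for its edges, of total volume $s_i^{k_i-1}$;
- the edge or loop which arrives at time $s_i$, of total rate $k_i^2/2$.

Their product is (4.2). The total arrival rate among the surviving vertices at time $s$ is $M_n(s)^2/2$. The absence of other arrivals therefore contributes the same exponential factor. ∎

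## 5. Uniform initial values

*Proof of Theorem 3.2.* (i) If $y_T\le1$, then every $\xi_j<1$, so the probability is a Lebesgue volume. Summing (4.2) over the orders of the blocks removes the ordering constraint. With $l_i=k_is_i$ we obtain the Dirichlet integral
$$2^{-T}\int_{\sum l_i\le1}\prod_il_i^{k_i-1}\,dl_i=\frac{2^{-T}\prod_i(k_i-1)!}{n!}.$$
The sum over partitions is the mean of $2^{-\#\text{cycles}}$ for a uniform permutation, which is $\binom{2n}n4^{-n}$.

(ii) Let $0=S_0<S_1<\cdots$ be the arrival times of a unit Poisson process. The ordered sample has the law of $(S_j/S_{n+1})_{j\le n}$, and the equilibrium commutes with scaling. For the rest of this section we therefore use the sample $S_1,\dots,S_n$, and write $\mathbb P_n$ for its law. After random labelling its density is $e^{-\max\xi_j}/n!$.

Since $\max\xi_j=y_{T-1}+s_T\max_{j\in B_T}z_j$, the change of variables in Proposition 4.1 shows that $(k_i,s_i)_{i\le T}$ has law
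$$\mathbf 1_{\{s_1<\dots<s_T,\ \sum k_i=n\}}\ \beta(k_T,ds_T)\prod_{i<T}\alpha(k_i,ds_i).\tag{5.1}$$
Here $\beta$ is a measure which does not depend on $n$, and
$$\alpha(k,ds)=\frac{k^ks^{k-1}e^{-ks}}{2\,k!}\,ds=\frac1{2k}\,\mathbb P(S_k/k\in ds).$$

Put $b_m(\sigma)=\mathbb P_m(s_1>\sigma)$. By the last statement of Theorem 2.1, adding a point cannot increase $s_1$, so $b_m(\sigma)$ is nonincreasing in $m$. By (5.1), on lists of total size $j<n$, the law of the pairs with $s_i\le\sigma$ is
$$b_{n-j}(\sigma)\prod_i\alpha(k_i,ds_i).\tag{5.2}$$
Define $\theta_k(\sigma)=\frac12\mathbb P(S_k\le k\sigma)$, and define $u_j(\sigma)$ by $\sum_ju_j(\sigma)z^j=\exp\sum_k\theta_k(\sigma)z^k/k$. Summing (5.2) gives
$$\mathbb P_n(M_n(\sigma)=m)=u_{n-m}(\sigma)\,b_m(\sigma),\qquad1\le m\le n.\tag{5.3}$$

For $s<1$, the tree function identity $\sum_{k\ge1}k^k(se^{-s})^k/k!=s/(1-s)$ and its derivative give
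$$\sum_k\alpha(k,ds)=\frac{ds}{2(1-s)},\qquad\sum_kk\,\alpha(k,ds)=\frac{ds}{2(1-s)^3}.$$
Fix $\sigma<1$. Then $\sum_ju_j(\sigma)=(1-\sigma)^{-1/2}$. Since $s_T>S_n/n$, the sum of (5.3) over $m$ tends to $1$. Dominated convergence shows that $b_m(\sigma)\downarrow\sqrt{1-\sigma}$.

Consequently, on lists of total size less than $n$, the measure (5.2) dominates the law of a Poisson process with intensity $\alpha$ on $\mathbb N\times(0,\sigma]$. By Markov's inequality for the total size of that process, the two laws are within total variation distance
$$\frac1{4n(1-\sigma)^2},\tag{5.4}$$
for all $n$ and all $\sigma<1$. The heights for the uniform sample are $S_{n+1}/(ns_i)$, and (ii) follows.

(iii) Fix $K\ge3$, let $n$ be large, and put $\sigma_\pm=1\pm Kn^{-1/2}$. Below, $C$ denotes absolute constants. By (5.4), the number of spacings up to $\sigma_-$ is within total variation distance $1/(4K^2)$ of a Poisson variable with mean $\frac14\log n-\frac12\log K$.

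Deleting from (5.1) a pair $(k,s)$ other than the last leaves a list of the same form for $n-k$ points. The density of $S_k/k$ is at most $C\sqrt k$. Hence
$$\mathbb E\,\#\{i<T:\sigma_-<s_i\le\sigma_+\}\le\sum_{k\le n}\alpha\big(k,(\sigma_-,\sigma_+]\big)\le CK.$$
The central limit theorem therefore follows once we show that
$$\lim_{K\to\infty}\limsup_{n\to\infty}\mathbb P_n(M_n(\sigma_+)\ge1)=0.\tag{5.5}$$

By the Berry–Esseen theorem, $\theta_k(1)=\frac14+O(k^{-1/2})$, so $\sum_ju_j(1)z^j\ge(1-z)^{-1/4}/C$ for $0<z<1$. The sum of (5.3) over $m$ is at most $1$, so $\sum_mb_m(1)z^m\le C(1-z)^{-3/4}$. Taking $z=1-1/(2m)$ and using monotonicity,
$$b_m(\sigma_+)\le b_m(1)\le Cm^{-1/4}.$$
Also $\theta_k(\sigma_+)\le\min\{\frac12,\ \frac14+Ck^{-1/2}+CK\sqrt{k/n}\}$. Thus, at $\sigma_+$ and for $1\le j\le n$,
$$ju_j=\sum_{k\le j}\theta_ku_{j-k}\le\exp\sum_{k\le n}\frac{\theta_k}k\le CK^{1/2}n^{1/4}.$$
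With $\varepsilon=K^{-3/4}$, formula (5.3) now gives
$$\mathbb P_n(1\le M_n(\sigma_+)\le\varepsilon n)\le CK^{1/2}\varepsilon^{3/4}=CK^{-1/16}.$$

Finally suppose that $M_n(\sigma_+)=m>\varepsilon n$. The calculation (4.3), applied to the leagues with $s_i>\sigma_+$, gives $\sum_{l=1}^m(S_{n-m+l}-S_{n-m})\ge\sigma_+m^2/2$. This forces $1+4\max_{j\le n}|S_j-j|\ge K\varepsilon\sqrt n$. By Kolmogorov's inequality the latter event has probability at most $CK^{-1/2}$. This proves (5.5). ∎

## 6. Preliminaries

The next lemma will be applied both to the sample and to the limiting problem. Derivatives of concave functions are taken from the right.

**Lemma 6.1.** *Let $I$ be $[0,\infty)$ or $\mathbb R$. Let $\Phi$ and $G$ be continuous and concave on $I$, let $w$ be measurable and locally bounded, and let $\Delta$ be an indefinite integral of $G-\Phi-w$. Suppose that $\Delta=0$ and $G=\Phi+w$ on a closed set $\mathcal C$. Suppose also that $I\setminus\mathcal C$ is a union of bounded open intervals with endpoints in $\mathcal C$, on each of which $G$ is affine.*

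*Let $\Phi$ be $C^2$ with $0<c\le-\Phi''\le1/c$ on $(x-\delta,x+\delta)\subseteq I$, where $\delta\le\infty$. Put $\eta=c/20000$. If $0<L<\infty$, $L\le\delta/5$ and*
$$|w(y)-w(x)|\le\eta\big((|y-x|\vee L)\wedge\delta\big)^2\quad\text{for all }y\in I,\tag{6.1}$$
*then, with $C$ depending only on $c$,*
$$|G'(x)-\Phi'(x)|\le CL,\qquad|G(x)-\Phi(x)-w(x)|\le CL^2,\qquad|\Delta(x)|\le CL^3.$$

*Proof.* We claim that $\mathcal C$ meets every closed interval of length $L$ in $[x-4L,x+4L]$. Otherwise such an interval lies in a component $(a,b)$ of $I\setminus\mathcal C$. Put $\ell=(b-a)\wedge\delta$ and
$$\mathcal T(\psi)=\frac1{b-a}\int_a^b\psi-\frac{\psi(a)+\psi(b)}2.$$
The hypotheses give $\mathcal T(\Phi+w)=\mathcal T(G)=0$. On $[a,b]$, (6.1) gives $|w-w(x)|\le25\eta\ell^2$, so $|\mathcal T(w)|\le c\ell^2/400$. But $(a,b)\cap(x-\delta,x+\delta)$ has length at least $\ell/4$, so
$$\mathcal T(\Phi)=\int_{(a,b)}\frac{(y-a)(b-y)}{2(b-a)}\,(-d\Phi'(y))\ge\frac14\int_{(a,b)}\big((y-a)\wedge(b-y)\big)(-d\Phi'(y))\ge\frac{c\ell^2}{256}.$$
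This contradiction proves the claim.

Choose points of $\mathcal C$ in $x+[-4L,-3L]$, $x+[-2L,-L]$, $x+[L,2L]$ and $x+[3L,4L]$. By (6.1), the chords of $G$ through the first two and through the last two have slopes within $CL$ of $\Phi'(x)$. Concavity gives $|G'-\Phi'|\le CL$ between the two middle points. Integrating twice from one of these points, and using (6.1) again, gives the other two bounds. ∎

**Proposition 6.1.** *Let $f$ be nonincreasing, and $C^1$ with $f'<0$ on a neighbourhood of a compact interval $\mathcal J\subset(0,\infty)$. For each $q\ge1$, uniformly in $x\in\mathcal J$, the $L^q(\mathbb P)$ norms satisfy*
$$\|\rho_n(x)-f(x)\|_q=O(n^{-1/3}),\quad\|G_n(x)-F_n(x)\|_q=O(n^{-2/3}),\quad\|\Delta_n(x)\|_q=O(n^{-1}).$$

*Proof.* Use Lemma 6.1 with $\Phi=F$, $G=G_n$, $w=F_n-F$, $\Delta=\Delta_n$ and $\mathcal C=\{y_0,\dots,y_T\}\cup[y_T,\infty)$. The constants $c$ and $\delta<\infty$ can be chosen uniformly over $\mathcal J$.

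For $q\ge2$ and $1/n\le d\le\delta$,
$$\mathbb E\sup|w|^q\le Cn^{-q/2},\qquad\mathbb E\sup_{|y-x|\le d}|w(y)-w(x)|^q\le C(d/n)^{q/2}.$$
The first bound follows from the Dvoretzky–Kiefer–Wolfowitz inequality. For the second, apply that inequality conditionally on the number of points within $d$ of $x$, and use the moments of this binomial variable.

Summing over dyadic values of $d$ shows that (6.1) fails with probability at most $C(nL^3)^{-q/2}$, for $n^{-1/3}\le L\le\delta/5$. Here $q$ is arbitrary. The three variables in the statement are bounded, since $\rho_n(x)\le1/x$ and $0\le\Delta_n(x)\le x$. Integrating their tails proves the result. ∎

## 7. The local limit

### 7.1. Uniqueness

Let $W$ be a two-sided Brownian motion with $W(0)=0$. Put $V(u)=W(u)-u^2/2$ and $A(u)=\int_0^uV$.

**Definition 7.1.** A *local equilibrium* for $W$ is a $C^1$ function $H\ge A$ on $\mathbb R$ such that:

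(i) $H'$ is concave;

(ii) $H'$ is affine on every interval where $H>A$;

(iii) $H''(u)\to\mp\infty$ as $u\to\pm\infty$.

**Proposition 7.1.** *Almost every path $W$ has at most one local equilibrium.*

*Proof.* Let $H$ be a local equilibrium. The positive measure $\zeta=-dH''$ is carried by $\mathcal C=\{H=A\}$, and its support is unbounded in both directions. On $\mathcal C$ we have $H'=V$. So Lemma 6.1 applies with $\Phi(u)=-u^2/2$, $G=H'$, $w=W$, $\Delta=H-A$, $c=1$ and $\delta=\infty$.

For each $L>0$, the event that $|W(u)|\le\eta(|u|\vee L)^2$ for all $u$ has positive probability. To see this, keep $W$ small on a long interval, and use the independence and sublinear growth of the increments outside it. The increments of $W$ are ergodic under integer shifts. Hence, almost surely, for every rational $L>0$ there are integers $x$, unbounded above and below, at which (6.1) holds. Fix such a path.

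Let $\tilde H$ be a second local equilibrium, with measure $\tilde\zeta$. Put $D=H-\tilde H$ and
$$\mathcal E=\tfrac12(D')^2-DD''.$$
On the support of $\zeta$ we have $H=A\le\tilde H$, so $D\le0$. Similarly $D\ge0$ on the support of $\tilde\zeta$. Therefore
$$d\mathcal E=-D\,dD''=-|D|\,d(\zeta+\tilde\zeta),\tag{7.1}$$
and $\mathcal E$ is nonincreasing. At the integers found above, Lemma 6.1 gives $|\mathcal E|\le CL^4$. By monotonicity this bound holds everywhere, and letting $L\downarrow0$ gives $\mathcal E\equiv0$.

By (7.1), $D=0$ on the support of $\zeta+\tilde\zeta$. Since $\mathcal E=0$, also $D'=0$ there. On each complementary interval $D$ is a quadratic with a double zero at both ends. Thus $D\equiv0$. ∎

### 7.2. Convergence

Let $f$ and $x$ be as in Theorem 3.3. Put
$$h=\Big(\frac{f(x)}{nf'(x)^2}\Big)^{1/3},\qquad g_n(u)=\frac{\rho_n(x+hu)-f(x)}{|f'(x)|\,h}.$$
Then $g_n(0)$ is the variable in that theorem.

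**Proposition 7.2.** *There is a random variable $\Lambda$, whose law depends on neither $f$ nor $x$, such that $g_n(u)\Rightarrow\Lambda-u$ for every $u\in\mathbb R$.*

*Proof.* Define
$$V_n(u)=\frac{F_n(x+hu)-F_n(x)-f(x)hu}{|f'(x)|h^2},\quad A_n(u)=\int_0^uV_n,\quad H_n(u)=A_n(u)+\frac{\Delta_n(x+hu)}{|f'(x)|h^3}.$$
By the functional central limit theorem for the local empirical process, $V_n\Rightarrow V$ locally uniformly. The function $H_n$ is $C^1$ with $H_n''=g_n$. It lies above $A_n$, and $H_n'$ is affine on every interval where $H_n>A_n$.

By Proposition 6.1, $H_n(0)$ and $H_n'(0)$ are tight, and
$$\mathbb E|g_n(u)+u|\le C+o(1)\tag{7.2}$$
locally uniformly in $u$, with $C$ independent of $u$. Since $g_n$ is monotone, $H_n$ is tight for $C^1$ convergence on compact sets.

Let $(V,H)$ be a subsequential limit of $(V_n,H_n)$, realised as an almost sure limit. Then $H\ge A$ and $H'$ is concave. If $H>A$ on a compact interval, then eventually $H_n>A_n$ there, so $H'$ is affine there. By (7.2) and Fatou's lemma, $\mathbb E|H'(u+1)-H'(u)+u|$ is bounded in $u$. Together with concavity this gives Definition 7.1(iii). Thus $H$ is a local equilibrium.

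Any two random pairs consisting of a Brownian motion and a local equilibrium for it can be coupled so as to share the Brownian motion. By Proposition 7.1 they then coincide. So $(W,H)$ has a unique law, and $H_n\Rightarrow H$.

For fixed $v$, the function
$$u\mapsto H(v+u)-A(v)-V(v)u+vu^2/2$$
is a local equilibrium for $W(v+\cdot)-W(v)$. Hence the process $H''(v)+v$ is stationary. As $H''$ has countably many jumps, it is almost surely continuous at each fixed point. Derivatives of convergent concave functions converge at such points, so the result holds with $\Lambda=H''(0)$. ∎

### 7.3. Identification of the limit

By Proposition 7.2 we may compute the law of $\Lambda$ from exponential samples. Let $p$ be the density of the spectrally positive stable law of index $\frac32$ with
$$\int e^{-\theta\lambda}p(\lambda)\,d\lambda=\exp\big(\tfrac13(2\theta)^{3/2}\big),\qquad\theta\ge0.\tag{7.3}$$
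It is smooth, bounded and strictly positive. It has the classical expression
$$p(\lambda)=-\tfrac12e^{\lambda^3/12}\big(\lambda\,\mathrm{Ai}(\lambda^2/4)+2\,\mathrm{Ai}'(\lambda^2/4)\big);\tag{7.4}$$
see, for example, Viau (2024), equation (1.2). Put
$$\Psi(\lambda)=e^{-\lambda^3/6}p(\lambda),\qquad\gamma(v)=(8\pi v)^{-1/2}\mathbf 1_{\{v>0\}}.$$
The next lemma is proved in the Appendix. Its first part is a version of the forest asymptotics of Britikov (1988).

**Lemma 7.1.** (i) *As $t\to\infty$, uniformly for bounded $\lambda=(m-t)t^{-2/3}$,*
$$\phi_m(1/t)\sim m!\,(e/t)^me^{t/2}\,t^{-2/3}p(\lambda),\qquad a_m(1/t)\sim\sqrt{2\pi}\,t^{-1/6}\,\Psi(\lambda).$$

(ii) *The function $R=(\gamma*p)/p$ equals $-\Psi'/\Psi$.*

(iii) *The function (3.1) is a probability density, proportional to $p(\lambda)p(-\lambda)$, with variance $\kappa$.*

*Proof of Theorem 3.3.* Take $f$ exponential, $x=1$ and $t=n/e$. Then $h=t^{-1/3}$ and $g_n(u)=(n\rho_n(1+hu)-t)t^{-2/3}$. For $\tau\ge0$, put
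$$t_\tau=t+\tau t^{2/3},\qquad Y_n(\tau)=\big(M_n(1/t_\tau)-t_\tau\big)t^{-2/3}.$$
Let $\pi$ be the law of $-\Lambda$.

*Step 1: $Y_n(\tau)\Rightarrow\pi$ for every $\tau$.* Let $1+hU$ be the right endpoint of the interval $\{n\rho_n\ge t_\tau\}$, or zero if that interval is empty. For $u>-1/h$, we have $U>u$ if and only if $g_n(u)\ge\tau$. So Proposition 7.2 gives $U+\tau\Rightarrow\Lambda$. Moreover,
$$M_n(1/t_\tau)=n\big(1-F_n(1+hU)\big)=te^{-hU}+O_{\mathbb P}(\sqrt n).$$
Hence $Y_n(\tau)=-U-\tau+o_{\mathbb P}(1)$.

*Step 2: an inequality for $\pi$.* By Theorem 3.1 we may regard $M_n$ as the number of surviving vertices in the cycle removal process. Condition on the removals up to time $v$, and suppose that $l$ vertices survive. The count of histories in Section 4 shows that these vertices carry a given forest $\mathfrak f$ with probability $v^{|\mathfrak f|}/\phi_l(v)$. This is the law of the multigraph on $l$ vertices conditioned to have no cycle at time $v$. So the conditional probability of no removal during $(v,s]$ is $a_l(s)/a_l(v)$.

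A tree of size $k$ is removed at rate $k^2/2$. Decomposing at the last removal before $s$, and discarding the event that there is none, gives
$$\mathbb P(M_n(s)=m)\ge\int_0^s\sum_{k\ge1}\mathbb P(M_n(v)=m+k)\binom{m+k}k\frac{k^kv^{k-1}}2\,\frac{\phi_m(v)}{\phi_{m+k}(v)}\,\frac{a_m(s)}{a_m(v)}\,dv.$$
Substitute $s=1/t$, $v=1/t_\tau$, $m+k=t_\tau+yt^{2/3}$ and $m=t_\tau+zt^{2/3}$. By Lemma 7.1(i) and Stirling's formula, the factor multiplying the probability on the right, including $dv$, is asymptotic to
$$t^{-2/3}\,Q(y,z)\,\frac{\Psi(z+\tau)}{\Psi(z)}\,d\tau,\qquad\text{where }Q(y,z)=\gamma(y-z)\frac{p(z)}{p(y)}.$$
This holds uniformly on compact subsets of $\{z<y,\ \tau>0\}$.

Multiply by a nonnegative, continuous, compactly supported function of $z+\tau=(m-t)t^{-2/3}$, and sum over $m$. On the right, insert a continuous cutoff with values in $[0,1]$ and compact support in $\{z<y,\ \tau>0\}$. The sum in $z$ is a Riemann sum of mesh $t^{-2/3}$, and by Step 1 the law of $y$ converges to $\pi$. Let $n\to\infty$, and then remove the cutoff by monotone convergence. We obtain the inequality of measures
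$$\pi\ge\pi\mathcal K,\qquad\text{where }\mathcal K(y,d\lambda)=\Big(\int_{-\infty}^{y\wedge\lambda}Q(y,z)\frac{\Psi(\lambda)}{\Psi(z)}\,dz\Big)d\lambda.\tag{7.5}$$

*Step 3: solving (7.5).* Since $\Psi(+\infty)=0$, Lemma 7.1(ii) gives $\int_z^\infty R\Psi=\Psi(z)$. Hence
$$\int\mathcal K(y,d\lambda)R(\lambda)=\int Q(y,z)\,dz=R(y).\tag{7.6}$$
Let $\pi_0$ be the law (3.1). Using $p(z)p(-z)=\Psi(z)\Psi(-z)$, we find
$$\int p(y)p(-y)Q(y,z)\,dy=p(z)\,(\gamma*p)(-z)=\Psi(z)\Psi(-z)R(-z).$$
Multiplying by $\Psi(\lambda)/\Psi(z)$ and integrating over $z<\lambda$ gives $\Psi(\lambda)\Psi(-\lambda)$. Thus $\pi_0\mathcal K=\pi_0$. Also $\int R\,d\pi_0<\infty$, because $\gamma*p$ is bounded.

Let $\sigma=\pi\wedge\pi_0$. Then $\sigma\mathcal K\le\sigma$. By (7.6), the strictly positive function $R$ has the same finite integral against both sides, so $\sigma\mathcal K=\sigma$. Each of the mutually singular measures $\pi-\sigma$ and $\pi_0-\sigma$ therefore dominates its image under $\mathcal K$. The density of $\mathcal K$ is strictly positive, so one of the two measures must vanish. They have equal mass, and hence $\pi=\pi_0$.

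As $\pi_0$ is symmetric, it is also the law of $\Lambda$. Convergence of moments follows from Proposition 6.1. ∎

## 8. The number of leagues

Proposition 7.2 does not control the number of knots, since small steps could disappear in the limit. We count them instead by differentiating $G_n(\xi_j)$, which is the equilibrium winning probability of individual $j$, with respect to her fortune.

**Lemma 8.1.** *With the other fortunes fixed, $\xi_j\mapsto G_n(\xi_j)$ is locally absolutely continuous on $(0,\infty)$. Its derivative is almost everywhere $(1-\omega_j)\rho_n(\xi_j)$, where the weights $\omega_j$ are positive and sum to $1$ over each league.*

*Proof.* For a given ordered partition, (4.1) gives $s_i=2k_i^{-2}\sum_{l\in B_i}(\xi_l-y_{i-1})$. So the spacings and knots are linear in $\xi$, and $y_{i-1}$ involves only earlier leagues. By Proposition 4.1, the samples with these leagues form a convex set. On this set, for $j\in B_i$,
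$$nG_n(\xi_j)=k_1+\dots+k_{i-1}+z_j,\qquad\frac{\partial z_j}{\partial\xi_j}=\frac{1-2z_j/k_i^2}{s_i}.$$
The weights $\omega_j=2z_j/k_i^2$ have the stated properties.

On the closure of the set in $(0,\infty)^n$, condition (4.1) still holds, with $0<s_1\le\dots\le s_T$. By Proposition 4.1(i) the formula for $G_n(\xi_j)$ remains valid there. Each coordinate line is thus covered by finitely many relatively closed intervals, on each of which the function is smooth. ∎

*Proof of Theorem 3.4.* Let $\chi\ge0$ be smooth, with compact support in an open interval on which $f$ is $C^2$ and $f'<0$. Put
$$N_n(\chi)=\sum_j\omega_j\frac{\chi(\xi_j)\rho_n(\xi_j)}{f(\xi_j)}.$$
The derivative of $\chi(\xi_j)G_n(\xi_j)$ in $\xi_j$ has Lebesgue integral zero. Average this identity over the other fortunes and sum over $j$. By Lemma 8.1,
$$\mathbb EN_n(\chi)=n\,\mathbb E\int\frac{(\chi G_n)'}f\,d\mu_n=n\,\mathbb E\int\psi\,d\mu_n,\qquad\psi=\frac{(\chi D_n)'}f,\quad D_n=G_n-F.$$
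The second equality holds because $\int(\chi F)'=0$.

Split $\mu_n$ as $\nu_n+(\mu_n-\nu_n)$. Since $\int\psi f=0$,
$$\int\psi\,d\nu_n=\int\frac\chi f(\rho_n-f)^2-\frac12\int\Big(\frac{\chi'}f\Big)'D_n^2.$$
The last term has mean $O(1/n)$, because $\|D_n(x)\|_2=O(n^{-1/2})$ on the support of $\chi$.

Next integrate by parts between successive knots. There are no boundary terms, since $G_n=F_n$ at each knot. Thus $\int\psi\,d(\mu_n-\nu_n)=\int(G_n-F_n)\psi'$, where away from the knots
$$\psi'=\Big(\frac{\chi'}f\Big)'D_n+\Big[\frac{\chi'}f+\Big(\frac\chi f\Big)'\Big](\rho_n-f)-\frac{\chi f'}f.$$
By Proposition 6.1 and the Cauchy–Schwarz inequality, the first two terms contribute $O(1/n)$ in mean. The third contributes $\int\Delta_n\,(\chi f'/f)'$, whose mean is also $O(1/n)$. Therefore
$$\mathbb EN_n(\chi)=n\int\frac{\chi}{f}\,\mathbb E(\rho_n-f)^2+O(1).$$
By Theorem 3.3, Proposition 6.1 and dominated convergence,
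$$n^{-1/3}\,\mathbb EN_n(\chi)\to\kappa\int\chi\,(f'^2/f)^{1/3}.\tag{8.1}$$

It remains to compare $N_n$ with the number of knots. Fix a small $\delta>0$, and choose smooth $\chi_\pm$ with
$$\mathbf 1_{[a+2\delta,b-2\delta]}\le\chi_-\le\mathbf 1_{[a+\delta,b-\delta]},\qquad\mathbf 1_{[a-\delta,b+\delta]}\le\chi_+\le\mathbf 1_{[a-2\delta,b+2\delta]}.$$
Let $\Omega_n$ be the event that $|\rho_n/f-1|\le\varepsilon$ on $[a-2\delta,b+2\delta]$. Proposition 6.1 with $q=3$ at finitely many points, together with monotonicity, gives $\mathbb P(\Omega_n^c)=O(1/n)$. If $\varepsilon$ is small in terms of $\delta$, then on $\Omega_n$ the density $\rho_n$ is constant on no subinterval of length $\delta$ of that interval. As the weights sum to $1$ over each league,
$$\frac{N_n(\chi_-)}{1+\varepsilon}\le T_n[a,b]\le\frac{N_n(\chi_+)}{1-\varepsilon}\qquad\text{on }\Omega_n.$$
All three variables are bounded by a constant times $n$, so $\Omega_n^c$ contributes $O(1)$ to their means. Apply (8.1), then let $\varepsilon\downarrow0$ and $\delta\downarrow0$. ∎

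## Appendix: Forests and the stable density

*Proof of Lemma 7.1.* (i) Put $\ell_k=k^{k-2}e^{-k}/k!$. Then $\sum\ell_k=\frac12$, $\sum k\ell_k=1$ and $\ell_k\sim(2\pi)^{-1/2}k^{-5/2}$. Let $Z$ be the compound Poisson process with jumps of size $k$ at rate $\ell_k$. Cayley's formula and the exponential formula give
$$\sum_m\phi_m(1/t)\frac{z^m}{m!}=\exp\Big(t\sum_k\ell_k(ez/t)^k\Big),$$
so that $\phi_m(1/t)=m!\,(e/t)^me^{t/2}\,\mathbb P(Z_t=m)$.

The variable $(Z_t-t)t^{-2/3}$ converges to the centred stable law with Lévy density $(2\pi)^{-1/2}v^{-5/2}$ on $(0,\infty)$, whose transform is (7.3). The lattice span is $1$. The local limit theorem [Gnedenko and Kolmogorov (1954), Section 50] gives $t^{2/3}\mathbb P(Z_t=m)-p(\lambda)\to0$ uniformly in $m$, along integer $t$. This extends to real $t$ because $Z_t-Z_{\lfloor t\rfloor}$ is tight and independent of $Z_{\lfloor t\rfloor}$.

This proves the first formula. The second follows from (3.2), Stirling's formula and
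$$m\log(m/t)-\frac{m^2}{2t}+\frac t2=-\frac{\lambda^3}6+O(t^{-1/3}).$$

(ii) Let $\mathcal L(\theta)$ denote (7.3). Then $\mathcal L'=(2\theta)^{1/2}\mathcal L$, and so
$$\tfrac12\mathcal L''-\theta\mathcal L=\tfrac12(2\theta)^{-1/2}\mathcal L.$$
The Laplace transform of $\gamma$ is $\frac12(2\theta)^{-1/2}$. Inverting, we get $\frac12\lambda^2p-p'=\gamma*p$, which is (ii).

(iii) Put $v=\lambda^2/4$. By (7.4) and the Airy equation,
$$p(\lambda)p(-\lambda)=\mathrm{Ai}'(v)^2-v\,\mathrm{Ai}(v)^2=\int_v^\infty\mathrm{Ai}(u)^2\,du.$$
By stability, $(p*p)(\lambda)=2^{-2/3}p(2^{-2/3}\lambda)$. From (7.4),
$$p(0)=\frac1{3^{1/3}\Gamma(1/3)},\qquad p'(0)=-\frac1{2\cdot3^{2/3}\Gamma(2/3)}.$$
The integral of $p(\lambda)p(-\lambda)$ is therefore $(p*p)(0)=1/(12^{1/3}\Gamma(1/3))$.

Finally, $(\mathcal L')^2=2\theta\mathcal L^2$ shows that $(\lambda p)*(\lambda p)=2(p*p)'$. Evaluating at zero, the variance of (3.1) is
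$$-\frac{2(p*p)'(0)}{(p*p)(0)}=-2^{1/3}\,\frac{p'(0)}{p(0)}=\kappa.\qquad∎$$

## References

Britikov, V. E. (1988). Asymptotic number of forests from unrooted trees. *Math. Notes* **43** 387–394.

Contat, A. and Curien, N. (2023). Parking on Cayley trees and frozen Erdős–Rényi. *Ann. Probab.* **51** 1993–2055.

Feng, H. and Hobson, D. (2016). Gambling in contests with random initial law. *Ann. Appl. Probab.* **26** 186–215.

Flajolet, P., Knuth, D. E. and Pittel, B. (1989). The first cycles in an evolving graph. *Discrete Math.* **75** 167–215.

Gnedenko, B. V. and Kolmogorov, A. N. (1954). *Limit Distributions for Sums of Independent Random Variables*. Addison-Wesley.

Groeneboom, P. (1989). Brownian motion with a parabolic drift and Airy functions. *Probab. Theory Related Fields* **81** 79–109.

Groeneboom, P. (2011). Vertices of the least concave majorant of Brownian motion with parabolic drift. *Electron. J. Probab.* **16**. arXiv:1011.0028.

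Groeneboom, P., Jongbloed, G. and Wellner, J. A. (2001). A canonical process for estimation of convex functions: The "invelope" of integrated Brownian motion $+t^4$. *Ann. Statist.* **29** 1620–1652.

Meyer, M. and Woodroofe, M. (2000). On the degrees of freedom in shape-restricted regression. *Ann. Statist.* **28** 1083–1104.

Postnikov, A. (2009). Permutohedra, associahedra, and beyond. *Int. Math. Res. Not.* **2009** 1026–1106.

Prakasa Rao, B. L. S. (1969). Estimation of a unimodal density. *Sankhyā Ser. A* **31** 23–36.

Seel, C. and Strack, P. (2013). Gambling in contests. *J. Econom. Theory* **148** 2033–2048.

Sinai, Ya. G. (1992). Distribution of some functionals of the integral of a random walk. *Theoret. and Math. Phys.* **90** 219–241.

Sparre Andersen, E. (1954). On the fluctuations of sums of random variables II. *Math. Scand.* **2** 195–223.

Viau, V. (2024). Near critical asymptotics in the Frozen Erdős–Rényi. arXiv:2405.08664.

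Vysotsky, V. V. (2007). The area of exponential random walk and partial sums of uniform order statistics. *Zap. Nauchn. Sem. POMI* **341** 48–67.
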